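# SHARP CONVERGENCE ORDERS OF SEMISMOOTH NEWTON METHODS FOR ELLIPTIC CONTROL WITH POINTWISE EUCLIDEAN NORM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two semismooth Newton methods are studied in function space, for an elliptic system with distributed controls in the Euclidean unit ball. The multiplier is assumed not to vanish identically. For the algorithm of Kunisch and Lu, the possible orders of a local one-step error estimate are characterized by the measure of the almost active set. No norm dominating the $L^1$ norm of the adjoint error gives an order above the golden ratio. If the measure grows at most linearly, this order is attained and the local R-order is at least $\sqrt3$. The value $\sqrt3$ is sharp for planar problems with two controls, small control cost and a nondegenerate limit with a vortex. For the primal-dual active set method, the worst-case local R-order is exactly $\sqrt[3]5$ for every problem with a nonempty regular $C^2$ interface.

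*Key words and phrases.* optimal control, nonlinear control constraints, semismooth Newton method, order of convergence, lower bounds.

## 1. Introduction

Semismooth Newton methods for control constrained problems converge superlinearly in function space [3] and can be globalized [13]. An order of convergence is available if the almost active set has small measure, see [11, 12], and [4] for the order $3/2$ with box constraints. Quadratic convergence is known for SQP methods, which solve an inequality constrained subproblem in each step [2]. These results bound the error from above. Negative results are known for problems with irregular multipliers, such as obstacle problems [7].

Kunisch and Lu [6] treated a nonlinear constraint. They found a complementarity system in which the multiplier is an explicit function of the adjoint state, and they proved local superlinear convergence of the resulting algorithm, without an order. The equations are piecewise smooth, so the finite dimensional theory [10] suggests the order two. We show that this fails in function space, and we determine the correct orders. The setting is that of [6, Sections 2 and 3], with $\alpha>0$ and $y_d,d\in L^2(\Omega)^m$.

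**Problem 1.1.**
$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad \Lambda y=u+d,\quad y|_{\partial\Omega}=0,\quad |u(\mathbf x)|\le1\ \text{ a.e. in }\Omega .$$

We prove three results.

1. If the multiplier is not identically zero, the algorithm of [6] has Q-order $\sigma>1$ in some admissible norm if and only if two explicit measure conditions hold. They force $\sigma\le(1+\sqrt5)/2$ (Theorem 3.3). Admissibility asks essentially that the norm dominate the $L^1$ norm of the adjoint error.
2. Under a linear measure condition, the same algorithm has local R-order at least $\sqrt3$. This is sharp for planar problems with two controls, small $\alpha$ and a nondegenerate limit with a vortex (Proposition 3.4 and Theorem 3.6).
3. Newton's method for the classical complementarity system is the primal-dual active set method. Under the same measure condition it has local R-order at least $\sqrt[3]5\approx1.710$. This is sharp for every problem with a nonempty regular $C^2$ interface (Theorem 4.4).

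The mechanism behind the proofs is the following. An adjoint error of size $\varepsilon$ misclassifies a strip of width $\varepsilon$ and leaves a pointwise error of size $\varepsilon$ there. A nonlinear pointwise equation squares this error in each step but does not remove it. For the active set method, the strip contributes $\varepsilon^2,\varepsilon^3,\varepsilon^5,\varepsilon^9,\dots$ to the adjoint error after $1,2,3,4,\dots$ steps. The smallest of the numbers $2,3^{1/2},5^{1/3},9^{1/4},\dots$ is $5^{1/3}$. The system of [6] cuts this chain after its second term.

To our knowledge, no sharp order was known for either method. The necessity part of the first result is analogous to converse results for Tikhonov regularization, see [8].

Section 2 contains the error equation common to both methods. Section 3 treats the algorithm of [6], and Section 4 the classical system. Explicit examples are given in Section 5.

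Throughout, $\Omega\subset\mathbb R^n$ is a bounded smooth domain, $n\in\{2,3\}$, and $V=(H^2(\Omega)\cap H_0^1(\Omega))^m$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We assume that the elliptic operator $\Lambda$ and its adjoint $\Lambda^T$ are isomorphisms from $V$ onto $L^2(\Omega)^m$, and we put $\|\phi\|_V=\|\Lambda^T\phi\|$. The embedding $V\hookrightarrow C^{0,1/2}(\bar\Omega)^m$ is used freely. We write $t_\pm=\max(\pm t,0)$, and $A\lesssim B$ for $A\le CB$. Unless stated otherwise, constants may depend on the problem but not on the iterates.

## 2. Optimality System and Error Equation

By [6, Theorems 2.2, 2.3 and Proposition 2.5], Problem 1.1 has a unique solution, characterized by $y^*,p^*\in V$ and
$$\Lambda y^*=u^*+d,\qquad \Lambda^Tp^*=y_d-y^*,\qquad p^*=\beta^*u^*,\qquad \beta^*=\max(\alpha,|p^*|).\tag{2.1}$$
Put $s=|p^*|-\alpha$ and $\Gamma=\{s=0\}$. Then $\beta^*=\alpha+s_+$, and the multiplier of the constraint $|u|^2\le1$ is $s_+/2$. The almost active set is measured by
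$$\mu_+(t)=|\{0<s\le t\}|,\qquad \mu_-(t)=|\{-t\le s<0\}|,\qquad \mu=\mu_++\mu_- .$$
The following conditions are assumed only where stated.

**(A1)** $\mu(t)\le Ct$ for all $t>0$.

**(A2)** $\Gamma\neq\emptyset$, $p^*$ is of class $C^2$ near $\Gamma$, and $\nabla s\ne0$ on $\Gamma$.

Since $s=-\alpha$ on $\partial\Omega$, the interface $\Gamma$ is a compact subset of $\Omega$. Hence (A2) implies (A1) and $|\Gamma|=0$. Under (A1),
$$\int_{\{0<|s|\le t\}}|s|^i\,d\mathbf x\le Ct^{i+1}\qquad(i\ge0).\tag{2.2}$$

We mark the next iterate by a superscript $+$, and we denote the errors by
$$q=p-p^*,\qquad v=u-u^*,\qquad \gamma=\beta-\beta^*.$$
Both algorithms split $\Omega$ into an active set $\mathcal A$ and an inactive set $\mathcal I$. The wrongly inactive set and the misclassified set are
$$S=\mathcal I\cap\{s>0\},\qquad W=S\cup(\mathcal A\cap\{s<0\}).$$
Both algorithms then solve
$$\Lambda y^+=u^++d,\qquad \Lambda^Tp^+=y_d-y^+,\qquad y^+,p^+\in V,\tag{2.3}$$
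together with pointwise equations that reduce to
$$v^+=Mq^++h.\tag{2.4}$$
Here $M$ is a bounded symmetric matrix field and $h$ is a bounded vector field. Both are determined by the current iterate.

**Lemma 2.1.** *Suppose that $M\ge-\nu I$, where $\nu\ge0$ and $\|\nu\|_{L^1}$ is sufficiently small. Then (2.3)–(2.4) has a unique solution. It satisfies $\|q^+\|_V\le C\|h\|_{L^1}$ and*
$$(\Lambda^Tq^+,\Lambda^T\phi)+(Mq^+,\phi)=-(h,\phi)\qquad\forall\phi\in V.\tag{2.5}$$

*Proof.* After subtracting (2.1), the system reads $y^+-y^*=\Lambda^{-1}(Mq^++h)=-\Lambda^Tq^+$. The second equality is equivalent to (2.5), because $\Lambda^T$ is onto. Moreover,
$$(M\phi,\phi)\ge-\|\nu\|_{L^1}\|\phi\|_{L^\infty}^2\ge-\tfrac12\|\phi\|_V^2,\qquad |(h,\phi)|\le C\|h\|_{L^1}\|\phi\|_V,$$
so the Lax–Milgram lemma applies. □

For the lower bounds we use
$$M^*=\frac1{\beta^*}\big(I-\chi_{\{s>0\}}\,u^*\otimes u^*\big)\ge0,\qquad a(q,\phi)=(\Lambda^Tq,\Lambda^T\phi)+(M^*q,\phi).$$
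The norm $\|\cdot\|_a$ induced by $a$ is equivalent to $\|\cdot\|_V$, and (2.5) gives
$$|a(q^+,\phi)+(h,\phi)|\le C\|M-M^*\|_{L^1}\|q^+\|_a\|\phi\|_a.\tag{2.6}$$
We also need the elementary inequality
$$0\le|z+b|-|z|-\frac{z\cdot b}{|z|}\le\frac{|b|^2}{2|z|}\qquad(z,b\in\mathbb R^m,\ z\ne0).\tag{2.7}$$
The *R-order* of a null sequence $E_k\ge0$ is $\liminf_k|\log E_k|^{1/k}$, cf. [9].

## 3. Semismooth Newton Algorithm

The algorithm of [6] acts on pairs $(p,\beta)\in V\times L^\infty(\Omega)$ with $\beta\ge\alpha$.

**Algorithm 1** (one step of the Kunisch–Lu method)

1. Let $\mathcal A=\{|p|>\alpha\}$ and $\mathcal I=\Omega\setminus\mathcal A$, and put $w=p/|p|$ on $\mathcal A$.
2. Solve (2.3) together with
$$u^+=\frac{p^+}\beta+\frac{\beta-\tilde\beta}{\beta^2}\,p,\qquad \tilde\beta=\alpha\chi_{\mathcal I}+(w\cdot p^+)\chi_{\mathcal A}.$$
3. Put $\beta^+=\max(\alpha,\tilde\beta)$.

Let $R=\beta^*-\alpha\chi_{\mathcal I}-(w\cdot p^*)\chi_{\mathcal A}$. Then $\beta-\tilde\beta=\gamma+R-(w\cdot q^+)\chi_{\mathcal A}$, and (2.4) holds with
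$$M=\frac1\beta I-\frac{|p|}{\beta^2}\,w\otimes w\,\chi_{\mathcal A},\qquad h=\frac{Rp+\gamma q-\gamma^2u^*}{\beta^2}.\tag{3.1}$$
This is formula (3.9) of [6], with the opposite sign convention for $R$.

**Lemma 3.1.** *Let $e=\|q\|_{L^\infty}$. If $e+\|\gamma\|_{L^1}$ is sufficiently small, then the step is well defined, $|s|\le|q|$ on $W$, and*
$$0\le R-|s|\chi_W\le \frac{e^2}{2\alpha},\qquad |\gamma^++s\chi_S|\le|q^+|+\frac{e^2}{2\alpha},\tag{3.2}$$
$$\|q^+\|_V\le C\big(e\mu(e)+e^2+\|\gamma\|_{L^\sigma}^\sigma\big)\qquad(1\le\sigma\le2).\tag{3.3}$$

*Proof.* We have $|p|-\beta\le|q|+|\gamma|$, so Lemma 2.1 applies with $\nu=(|q|+|\gamma|)/\alpha^2$. On $W$ the number $\alpha$ lies between $|p|$ and $|p^*|$, which gives $|s|\le|q|$.

On $\mathcal I$ we have $R=s_+$ and $\gamma^+=-s_+$. On $\mathcal A$ we have $R=s_-+|p^*|-w\cdot p^*$, and (2.7) with $z=p$, $b=-q$ gives
$$0\le|p^*|-w\cdot p^*\le e^2/(2\alpha).$$
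Also $|\gamma^+|\le\big|w\cdot p^+-|p^*|\big|$ on $\mathcal A$. This proves (3.2).

Since $\beta\ge\alpha$ and $\beta^*$ is bounded, $|\gamma|/\beta\le C$. Hence $\gamma^2/\beta^2\lesssim|\gamma|^\sigma$ and $|h|\lesssim|s|\chi_W+e^2+|\gamma|^\sigma$, which gives (3.3). □

### 3.1. The best Q-order over all norms

Theorem 3.4 of [6] is a one-step estimate in the norm $\|q\|_{L^\infty}+\|\gamma\|_{L^4}$. The order of such an estimate depends on the norm, so we leave the norm free.

Let $N$ be a norm on a subspace of $V\times L^\infty(\Omega)$ that contains $(p^*,0)$ and $(0,1)$, and extend it by $+\infty$ outside this subspace. We call $N$ *admissible* if $\|q\|_{L^1}\le CN(q,\gamma)$. It may couple the two components and may depend on the solution.

Algorithm 1 has *Q-order $\sigma$ in $N$* if there are $C,\delta>0$ such that
$$N(q^+,\gamma^+)\le C\,N(q,\gamma)^\sigma$$
whenever $\beta\ge\alpha$, $N(q,\gamma)<\delta$ and $\|q\|_{L^\infty}+\|\gamma\|_{L^1}<\delta$. The last restriction ensures that the step is defined.

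**Lemma 3.2.** *If $\max s>0$, there is $c>0$ such that $|\{t/2<s\le t\}|\ge ct$ for all small $t>0$.*

*Proof.* Choose a ball on which $s>t_0>0$. Consider the segments in the $x_1$-direction that run from a cross-section of this ball to their first point on $\partial\Omega$. On almost every segment, $p^*$ is of class $H^2$ and hence Lipschitz. Thus, for some $K$, the function $s$ is $K$-Lipschitz on a family of segments of positive $(n-1)$-dimensional measure.

On each of these segments, $s$ takes all values in $[-\alpha,t_0]$. For $t\le t_0$, the set $\{t/2<s\le t\}$ therefore meets the segment in length at least $t/(2K)$. Fubini's theorem gives the claim. □

**Theorem 3.3.** *Let $\max s>0$ and $\sigma>1$. The following statements are equivalent.*

*(i) Algorithm 1 has Q-order $\sigma$ in some admissible norm.*

*(ii) $\mu_+(t)=O(t^{\sigma(\sigma-1)})$ and $\mu_-(t)=O(t^{\sigma-1})$ as $t\to0$.*

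*(iii) Algorithm 1 has Q-order $\sigma$ in the norm $\|q\|_{L^\infty}+\|\gamma\|_{L^\sigma}$.*

*They can hold only if $\sigma\le(1+\sqrt5)/2$. Under (A1) they hold for $\sigma=(1+\sqrt5)/2$.*

*Proof.* By Lemma 3.2, (ii) implies $\sigma(\sigma-1)\le1$, that is, $\sigma\le(1+\sqrt5)/2$. For these $\sigma$, (A1) implies (ii). It remains to prove the equivalence.

Assume (ii), and let $E=e+\|\gamma\|_{L^\sigma}$ be small. Then (3.3) gives $\|q^+\|_V\lesssim E^\sigma$, and (3.2) gives
$$\|\gamma^+\|_{L^\sigma}\lesssim e\,\mu_+(e)^{1/\sigma}+E^\sigma\lesssim E^\sigma.$$
So (iii) holds. Clearly (iii) implies (i).

Assume (i). It suffices to treat $\sigma\le2$. Indeed, a larger order implies the order $2$, which the argument below and Lemma 3.2 exclude.

*Step 1: a test function.* The space $(\Lambda^T)^{-1}\Lambda^{-1}L^\infty(\Omega)^m$ is dense in $V$. Choose $\psi$ in this space with $\|\psi-p^*\|_{L^\infty}\le\alpha/4$. Then $u^*\cdot\psi\ge\alpha/8$ on $\{s\ge-\alpha/2\}$. Test (2.5) with $\psi$. Since $\Lambda\Lambda^T\psi$ is bounded and $M$ is uniformly bounded, we get
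$$|(h,\psi)|\lesssim\|q^+\|_{L^1}\lesssim N(q,\gamma)^\sigma\tag{3.4}$$
for every iterate allowed in the definition of the Q-order.

*Step 2: a first starting point.* For small $\tau\ne0$ let
$$p=\frac{\alpha}{\alpha+\tau}\,p^*,\qquad \beta=\beta^*.$$
Then $N(q,\gamma)+e\lesssim|\tau|$ and $\mathcal A=\{s>\tau\}$. So $W=\{0<s\le\tau\}$ if $\tau>0$, and $W=\{\tau<s<0\}$ if $\tau<0$. By (3.1) and (3.2),
$$h=|s|\chi_W\,p/(\beta^*)^2+O(\tau^2).$$
Hence (3.4) gives $\int_W|s|\lesssim|\tau|^\sigma$. Taking $\tau=\pm2t$, we obtain $|\{t/2<|s|\le t\}|\lesssim t^{\sigma-1}$. A dyadic summation yields
$$\mu(t)\lesssim t^{\sigma-1}.\tag{3.5}$$

*Step 3: a second starting point.* Let $\tau>0$, and let $(q^+,\gamma^+)$ be the error after one step from the point of Step 2. Then $S=\{0<s\le\tau\}$. By (i), (3.5) and Lemma 3.1, there is a constant $K$ with
$$N(q^+,\gamma^+)+\|q^+\|_{L^\infty}\lesssim\tau^\sigma,\qquad |\gamma^++s\chi_S|\le K\tau^\sigma.$$
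We now magnify this error. Put $\eta=\tau^{\sigma-1}$ and
$$(\hat q,\hat\gamma)=-\tau^{-1}(q^+,\gamma^+)+K\eta\,(0,1).$$
Since $N$ is a norm,
$$N(\hat q,\hat\gamma)+\|\hat q\|_{L^\infty}\lesssim\eta,\qquad \frac s\tau\chi_S\le\hat\gamma\le\frac s\tau\chi_S+2K\eta .$$
In particular $\alpha\le\beta^*+\hat\gamma\le C$, and $\|\hat\gamma\|_{L^1}\lesssim\eta$ by (3.5). So (3.4) applies to the iterate $(p^*+\hat q,\beta^*+\hat\gamma)$ when $\tau$ is small.

For this iterate, (3.2) and (3.5) give $\|\hat R\|_{L^1}\lesssim\eta^\sigma$. Moreover,
$$\|\hat\gamma\hat q\|_{L^1}+\int_{\Omega\setminus S}\hat\gamma^2\lesssim\eta^2.$$
The only remaining part of $h$ in (3.1) is the term with $\hat\gamma^2u^*$ on $S$, where $u^*\cdot\psi\ge\alpha/8$. Hence (3.4) yields
$$\tfrac14\,|\{\tau/2<s\le\tau\}|\le\int_S\hat\gamma^2\lesssim\eta^\sigma=\tau^{\sigma(\sigma-1)}.$$
A dyadic summation gives the bound for $\mu_+$. Together with (3.5), this proves (ii). □

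*Remark 3.1.* Let $\max s>0$ and (A1) hold. In the norm of [6], the best Q-order is $5/4$. Lemma 3.1 gives this order. Conversely, the point of Step 2 with $\tau>0$ has $\|\gamma^+\|_{L^4}^4\ge\int_Ss^4\ge c\tau^5$ by Lemma 3.2.

### 3.2. The R-order

Subscripts now count iterations. We put $E_k=\|q_k\|_V+\|\gamma_k\|$.

**Proposition 3.4.** *Assume (A1). If $E_0$ is sufficiently small, then Algorithm 1 converges and $E_{k+2}\le CE_k^3$ for all $k$. In particular, its R-order is at least $\sqrt3$.*

*Proof.* Lemma 3.1 and (2.2) give
$$\|q_{k+1}\|_V\lesssim E_k^2,\qquad E_{k+1}\lesssim\|q_k\|_V^{3/2}+E_k^2\lesssim E_k^{3/2}.$$
Therefore $E_{k+2}\lesssim\|q_{k+1}\|_V^{3/2}+E_{k+1}^2\lesssim E_k^3$. □

To show that this is sharp, we identify the cubic term.

**Lemma 3.5.** *Assume (A1) and $|\Gamma|=0$. Let $\delta>0$ be small, $\varepsilon=\|q_0\|_a\le\delta^4$ and $\|\gamma_0\|\le\delta\varepsilon^{3/4}$. Then $\|q_2\|_a\le C\varepsilon^3$, $\|\gamma_2\|\le C\delta^3\varepsilon^{9/4}$, and*
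$$\Big|a(q_2,\phi)-\alpha^{-2}\int_{S_0}s^2\,u^*\cdot\phi\Big|\le C\delta^4\varepsilon^3\|\phi\|_a\qquad\forall\phi\in V,$$
*with $C$ independent of $\delta$ and $\varepsilon$.*

*Proof.* Let $\eta=\delta^2\varepsilon^{3/2}$, so that $\varepsilon^2\le\eta\le\delta^4$. By Lemma 3.1, $\|q_1\|_V\lesssim\eta$, and $|\gamma_1|\lesssim\eta$ outside $S_0$. On $S_0$ we have $\beta_1=\alpha$, $\gamma_1=-s$ and $s\lesssim\varepsilon$. Thus $\|\gamma_1\|_{L^1}\lesssim\eta$ and $\|R_1\|_{L^1}\lesssim\eta^2$, and (3.1) gives
$$\|h_1+\alpha^{-2}s^2u^*\chi_{S_0}\|_{L^1}\lesssim\eta^2=\delta^4\varepsilon^3.$$
Lemma 2.1 gives $\|q_2\|_a\lesssim\varepsilon^3$, and then (3.2) gives $\|\gamma_2\|\lesssim\eta^{3/2}=\delta^3\varepsilon^{9/4}$.

Outside $W_1\cup\Gamma$ we have $|M_1-M^*|\lesssim|q_1|+|\gamma_1|$, and $|W_1|\lesssim\eta$. Hence $\|M_1-M^*\|_{L^1}\lesssim\delta^4$, and (2.6) completes the proof. □

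We now fix $\Omega$ and $\Lambda$ and let $\alpha$ tend to zero.

**(A3)** $n=m=2$, and $p^*\to\bar p$ in $C^1(\bar\Omega)^2$ as $\alpha\to0$. The limit $\bar p$ has at least one zero in $\Omega$, its Jacobian is invertible at each such zero, and its normal derivative vanishes nowhere on $\partial\Omega$.

The zeros of $\bar p$ in $\Omega$ are then finite in number. They are the vortices of the limiting control $\bar p/|\bar p|$.

**Theorem 3.6.** *Assume (A3), and let $\varphi\in V$ be nonzero at some zero of $\bar p$ in $\Omega$. For every sufficiently small $\alpha$ there are $c,C,\tau_0>0$ with the following property. If $0<|\tau|<\tau_0$ and Algorithm 1 starts from $p_0=p^*+\tau\varphi$, $\beta_0=\max(\alpha,|p_0|)$, then it converges and*
$$c\|q_{2j}\|_V^3\le\|q_{2j+2}\|_V\le C\|q_{2j}\|_V^3\qquad(j\ge0).$$
*The sequences $E_k$ and $\|q_k\|_V$ have R-order exactly $\sqrt3$.*

*Proof.* In this proof, the constants $c$ and $C$ do not depend on $\alpha$.

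*Step 1: geometry.* By (A3), there are fixed disjoint discs $B_1,\dots,B_J$ around the zeros of $\bar p$ and a fixed boundary collar $U$ such that, for small $\alpha$:

- On $B_i$, the map $p^*$ is a diffeomorphism with uniform bi-Lipschitz bounds, and its image contains a fixed disc around $0$. Its zero $\mathbf x_i$ tends to the zero of $\bar p$ in $B_i$.
- In $U$, the function $|p^*|$ increases along the inner normals at a rate of at least $c$.
- Elsewhere, $|p^*|\ge c$.

In particular, (A1) holds and $|\Gamma|=0$. Since $|\phi|^2\le C\operatorname{dist}(\cdot,\partial\Omega)\|\phi\|_V^2$, we also have
$$(M^*\phi,\phi)\le\int_\Omega|\phi|^2/|p^*|\le C\|\phi\|_V^2.$$
So $\|\cdot\|_a$ and $\|\cdot\|_V$ are equivalent uniformly in $\alpha$.

*Step 2: point sources.* Write $[q]=\max_i|q(\mathbf x_i)|$. Given $f_1,\dots,f_J\in\mathbb R^2$, let $F=\max_i|f_i|$ and define $\hat q\in V$ by
$$a(\hat q,\phi)=\sum_if_i\cdot\phi(\mathbf x_i)\qquad\forall\phi\in V.$$
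Testing with $f_i$ times a fixed cutoff function gives $F\le C\|\hat q\|_a$. Testing with $\hat q$ gives $\|\hat q\|_a^2\le JF[\hat q]$. Hence there is $\theta>0$, independent of $\alpha$ and of the $f_i$, such that
$$\|\hat q\|_a\ge cF,\qquad [\hat q]\ge2\theta\|\hat q\|_a.\tag{3.6}$$
We decrease $\theta$ so that also $[\varphi]\ge\theta\|\varphi\|_a$ for all small $\alpha$. From now on, $c$ and $C$ may depend on $\theta$.

*Step 3: two Newton steps.* Let $\alpha$ be small, and then let $\delta$ be small depending on $\alpha$. We show that the conditions
$$0<\varepsilon:=\|q_0\|_a\le\delta^4,\qquad [q_0]\ge\theta\varepsilon,\qquad \|\gamma_0\|\le\delta\varepsilon^{3/4}\tag{3.7}$$
are reproduced after two steps.

On $S_0$ we have $0<s\le|q_0|\le C\varepsilon\le\alpha$. Thus $S_0\cap U$ lies within distance $C\alpha$ of $\partial\Omega$. On this set $s\le C\alpha^{1/2}\varepsilon$ and $|\phi|\le C\alpha^{1/2}\|\phi\|_a$, and its measure is at most $C\alpha^{1/2}\varepsilon$. Its contribution to $\alpha^{-2}\int_{S_0}s^2u^*\cdot\phi$ is therefore at most $C\varepsilon^3\|\phi\|_a$.

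The rest of $S_0$ consists of the sets $S_0\cap B_i$. Each lies within distance $C\alpha$ of $\mathbf x_i$ and has measure at most $C\alpha\varepsilon$. With $f_i=\alpha^{-2}\int_{S_0\cap B_i}s^2u^*$, Hölder continuity gives
$$\Big|\alpha^{-2}\int_{S_0\cap B_i}s^2u^*\cdot\phi-f_i\cdot\phi(\mathbf x_i)\Big|\le C\alpha^{-1/2}\varepsilon^3\|\phi\|_a.\tag{3.8}$$
Let $\hat q$ correspond to these $f_i$. For small $\delta$, Lemma 3.5 yields
$$\|q_2-\hat q\|_a\le C\alpha^{-1/2}\varepsilon^3.\tag{3.9}$$

To bound $F$ from below, choose $i$ such that $b=q_0(\mathbf x_i)$ satisfies $|b|\ge\theta\varepsilon$, and let
$$T=\{\mathbf x\in B_i:\ 0<s\le\theta\varepsilon/4,\ \ u^*\cdot b\le-|b|/2\}.$$
By (2.7), on $T$ we have
$$|p_0|-\alpha\le\theta\varepsilon/4-\theta\varepsilon/2+C\alpha^{1/2}\varepsilon+C\varepsilon^2/\alpha\le0.$$
Hence $T\subset S_0$. The image $p^*(T)$ is an annular sector with inner radius $\alpha$ and opening $2\pi/3$, so $\int_Ts^3\ge c\alpha\varepsilon^4$.

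On all of $S_0$ we have $u^*\cdot p_0\le\alpha$, that is, $-u^*\cdot q_0\ge s$. Now (3.8) with $\phi=q_0$ gives
$$-f_i\cdot b\ge\alpha^{-2}\int_Ts^3-C\alpha^{-1/2}\varepsilon^4\ge c\,\varepsilon^4/\alpha .$$
Since $|b|\le C\varepsilon$, it follows that $F\ge c\varepsilon^3/\alpha$. By (3.6) and (3.9), $\|q_2-\hat q\|_a\le C\alpha^{1/2}\|\hat q\|_a$. For small $\alpha$ we conclude that
$$[q_2]\ge\theta\|q_2\|_a,\qquad \|q_2\|_a\ge c\,\varepsilon^3/\alpha.$$
Lemma 3.5 now gives $\|q_2\|_a\le C_\alpha\varepsilon^3$ and $\|\gamma_2\|\le C_\alpha\delta^3\|q_2\|_a^{3/4}$, with $C_\alpha$ independent of $\delta$. Thus $(q_2,\gamma_2)$ satisfies (3.7) if $\delta$ is small.

*Step 4: conclusion.* The starting point satisfies (3.7) for small $\tau$, because $|\gamma_0|\le|q_0|$. The two-sided estimate follows by induction. It shows that $|\log\|q_{2j}\|_V|=O(3^j)$, so the R-order is at most $\sqrt3$. Proposition 3.4 gives equality. □

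*Remark 3.2.* The loss of order comes from carrying $\beta$ as an independent variable. Suppose that the last line of Algorithm 1 is replaced by $\beta^+=\max(\alpha,|p^+|)$. This gives Newton's method for the system with $\beta$ eliminated. Then $|\gamma|\le|q|$ after the first step, and (3.3) yields quadratic convergence under (A1).

## 4. Extension to the Classical Complementarity System

One may ask whether the usual max-reformulation does better. For any fixed $\kappa>0$, the last two equations of (2.1) are equivalent to
$$\beta u=p,\qquad \beta-\alpha=\max\big(0,\ \beta-\alpha+\kappa(|u|^2-1)\big).$$
As in [3], Newton's method for this system is a primal-dual active set method. It acts on pairs $(u,\beta)\in L^\infty(\Omega)^{m+1}$.

**Algorithm 2** (one step of the primal-dual active set method)

1. Let $\mathcal A=\{\beta-\alpha+\kappa(|u|^2-1)>0\}$ and $\mathcal I=\Omega\setminus\mathcal A$.
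2. Solve (2.3) together with
$$\beta u^++(\beta^+-\beta)u=p^+\ \text{ in }\Omega,\qquad \beta^+=\alpha\ \text{ on }\mathcal I,\qquad 2u\cdot u^+=1+|u|^2\ \text{ on }\mathcal A.$$

### 4.1. Convergence

We denote the pointwise error by $\zeta=|v|+|\gamma|$.

**Lemma 4.1.** *If $\|\zeta\|_{L^\infty}$ is sufficiently small, then the step is well defined and $|s|\lesssim\zeta$ on $W$. Moreover,*
$$\|q^+\|_a\lesssim\int_\Omega(\zeta^2+|s|\chi_W),\qquad \zeta^+\lesssim\|q^+\|_a+\zeta^2+|s|\chi_W,\tag{4.1}$$
$$\mathcal A^+=\{|p^+|-\alpha+\rho^+>0\}\quad\text{for a function }\rho^+\text{ with }\ |\rho^+|\lesssim\zeta^2+\|q^+\|_a^2.\tag{4.2}$$
*In particular, $|s|\lesssim\|q^+\|_a+\zeta^2$ on $W^+$.*

*Proof.* At the solution, the function $\beta-\alpha+\kappa(|u|^2-1)$ has the sign of $s$ and modulus at least $c|s|$. Hence $|s|\lesssim\zeta$ on $W$. It follows that $|u|\ge1/2$ on $\mathcal A$. Also $\beta\ge\alpha/2$ in $\Omega$.

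In terms of the errors, the pointwise equations are
$$\beta v^++\gamma^+u=q^++\gamma v,\qquad \gamma^+=-s_+\ \text{ on }\mathcal I,\qquad 2u\cdot v^+=|v|^2+1-|u^*|^2\ \text{ on }\mathcal A.$$
With $P=I-u\otimes u/|u|^2$, they give (2.4) with
$$\begin{aligned}M&=\frac I\beta,&h&=\frac{\gamma v+s_+u}\beta&&\text{on }\mathcal I,\\ M&=\frac P\beta,&h&=\frac{\gamma Pv}\beta+\frac{|v|^2+1-|u^*|^2}{2|u|^2}\,u&&\text{on }\mathcal A.\end{aligned}\tag{4.3}$$
Thus $M\ge0$ and $|h|\lesssim\zeta^2+|s|\chi_W$. Lemma 2.1 gives solvability and the bounds for $q^+$ and $v^+$. The pointwise equations then give the bound for $\gamma^+$. This proves (4.1).

Let $D=|u^+-u|+|\beta^+-\beta|$. Then $D\lesssim\zeta+\|q^+\|_a$, and
$$\beta^+u^+=p^++(\beta^+-\beta)(u^+-u)=p^++O(D^2).$$
A point of $\mathcal I$ lies in $\mathcal A^+$ if and only if $\alpha|u^+|-\alpha>0$. This quantity equals $|p^+|-\alpha+O(D^2)$. On $\mathcal A$ we have $|u^+|^2=1+|u^+-u|^2$, and therefore
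$$\beta^+-\alpha+\kappa(|u^+|^2-1)=|p^+|-\alpha+O(D^2).$$
This proves (4.2), which implies $|s|\le|q^+|+|\rho^+|$ on $W^+$. □

The error concentrates near $\Gamma$, and we have to keep track of its shape. For $t>0$, let $\mathcal Z(t)$ be the set of triples $(p,u,\beta)$ with
$$\zeta\le t,\qquad \|\zeta\|^2\le t^3,\qquad \zeta^2\le t^3+t|s|,\qquad \|q\|_a\le t^{5/3},$$
whose active set has the form
$$\mathcal A=\{|p|-\alpha+\rho>0\},\qquad |\rho|\le t^{9/5}+t^{1/2}|s|.$$
For an iterate $(p_0,u_0,\beta_0)\in\mathcal Z(t)$ with $t\le1$, we put
$$\varepsilon=\|q_0\|_a+t^{9/5},\qquad\text{so that}\qquad t^{9/5}\le\varepsilon\le2t^{5/3}.$$

**Lemma 4.2.** *Assume (A1). There is $K$ such that, for all small $t$, three steps of Algorithm 2 map $\mathcal Z(t)$ into $\mathcal Z(Kt^5)$.*

*Proof.* Write $\chi_k=\chi_{W_k}$. We use Lemma 4.1 and (2.2) repeatedly. On $W_0$ we have $|s|\le|q_0|+t^{9/5}+t^{1/2}|s|$, so $|s|\lesssim\varepsilon$ there.

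In the first step, $\|q_1\|_a\lesssim t^3+\varepsilon^2\lesssim t^3$. On $W_1$ we get $|s|\lesssim t^3+t|s|$, hence $|s|\lesssim t^3$. Moreover,
$$\zeta_1^2\lesssim t^6+t^2\zeta_0^2+s^2\chi_0.$$

In the second step, $\|q_2\|_a\lesssim t^5+\varepsilon^3\lesssim t^5$. On $W_2$ we get $|s|\lesssim t^5+\varepsilon|s|$, hence $|s|\lesssim t^5$. Moreover,
$$\zeta_2^2\lesssim t^{10}+t^6\zeta_0^2+s^4\chi_0+s^2\chi_1.\tag{4.4}$$

In the third step, $\|q_3\|_a\lesssim t^9+\varepsilon^5\lesssim t^{25/3}$, and
$$\zeta_3^2\lesssim t^{50/3}+t^{14}\zeta_0^2+s^8\chi_0+s^4\chi_1+s^2\chi_2.$$
The bounds for $|s|$ on $W_0$, $W_1$ and $W_2$ now give
$$\zeta_3\lesssim t^5,\qquad \|\zeta_3\|^2\lesssim t^{15},\qquad \zeta_3^2\lesssim t^{15}+t^5|s|.$$
Finally, (4.2) and (4.4) give $|\rho_3|\lesssim t^9+t^3|s|$. These bounds imply all the conditions of $\mathcal Z(Kt^5)$ if $K$ is large. □

### 4.2. Sharpness

Assume (A2). Let $d\omega$ be the surface measure on $\Gamma$ divided by $|\nabla s|$, and define
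$$\Phi(q)=\frac1{240\,\alpha^4}\int_\Gamma\big((u^*\cdot q)_-\big)^6\,d\omega\qquad(q\in V).$$
This functional is convex, continuously differentiable and positively homogeneous of degree six. We denote its gradient in the inner product $a$ by $\nabla\Phi$. The gradient is bounded on bounded sets.

**Lemma 4.3.** *Assume (A2). For small $t$ and $(p_0,u_0,\beta_0)\in\mathcal Z(t)$,*
$$\|q_3-\nabla\Phi(q_0)\|_a\le C\,t^{9/5}\varepsilon^4.$$

*Proof.* We first show that
$$\Big\|h_2-\frac{s^4}{8\alpha^4}\,u^*\chi_{S_0}\Big\|_{L^1}\lesssim t^9.\tag{4.5}$$
Choose $C_1$ such that $|s|\le C_1t^3$ on $W_1\cup W_2$, and let $W'=W_0\cap\{|s|>C_1t^3\}$. By (4.4) and the bound $|h_2|\lesssim\zeta_2^2+|s|\chi_2$, both terms in (4.5) have norm $O(t^9)$ in $L^1(\Omega\setminus W')$.

Points of $W'$ with $s<0$ lie in $\mathcal I_1\cap\mathcal I_2$. There $\gamma_2=0$, and so $h_2=0$.

Points of $W'$ with $s>0$ lie in $S_0\cap\mathcal A_1\cap\mathcal A_2$. There $|u^*|=1$, $s\lesssim\varepsilon$ and $\zeta_0^2\lesssim t\varepsilon$. We apply (4.3) three times. First,
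$$v_1=\frac s\alpha\,u^*+O(t\varepsilon),\qquad \gamma_1=-s.$$
Since $P_1u_1=0$, we have $|P_1u^*|\le|v_1|\lesssim\varepsilon$, and hence $P_1v_1=O(t\varepsilon)$. Using $\|q_2\|_a\lesssim t^5\le t\varepsilon^2$ and (4.1), we obtain
$$v_2=\frac{s^2}{2\alpha^2}\,u^*+O(t\varepsilon^2),\qquad \gamma_2=O(\varepsilon^2).$$
In the same way $P_2v_2=O(t\varepsilon^2)$, and therefore
$$h_2=\frac{s^4}{8\alpha^4}\,u^*+O(t\varepsilon^4).$$
The remainder has integral $O(t\varepsilon^5)=O(t^9)$ over $W'$. This proves (4.5).

Next, $\|M_2-M^*\|_{L^1}\lesssim\|\zeta_2\|_{L^\infty}+|W_2|\lesssim t$ and $\|q_3\|_a\lesssim t^{25/3}$. So (2.6) gives
$$a(q_3,\phi)=-\frac1{8\alpha^4}\int_{S_0}s^4\,u^*\cdot\phi+O(t^9)\|\phi\|_a.\tag{4.6}$$

It remains to evaluate the integral. Let $X(\xi,r)$ be the flow of the $C^1$ field $\nabla s/|\nabla s|^2$, starting from $\xi\in\Gamma$. It parametrizes a neighborhood of $\Gamma$, with
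$$s(X(\xi,r))=r,\qquad |X(\xi,r)-\xi|\lesssim|r|,\qquad d\mathbf x=(1+O(r))\,dr\,d\omega(\xi).$$
Choose $C_2$ such that $\|q_0\|_{L^\infty}\le C_2\varepsilon$ and $s\le C_2\varepsilon$ on $S_0$. For $0<r\le C_2\varepsilon$, inequality (2.7) and Hölder continuity give, at the point $X(\xi,r)$,
$$|p_0|-\alpha+\rho_0=r+(u^*\cdot q_0)(\xi)+O\big(\varepsilon^{3/2}+t^{9/5}+t^{1/2}\varepsilon\big).$$
The remainder is $O(t^{9/5})$. Put $g=(u^*\cdot q_0)_-$ on $\Gamma$. The fiber of $S_0$ over $\xi$ then differs from $(0,g(\xi)]$ by a subset of $(0,C_2\varepsilon]$ of length $O(t^{9/5})$. Along the fiber, $u^*\cdot\phi$ differs from its value at $\xi$ by $O(\varepsilon^{1/2})\|\phi\|_a$. Consequently,
$$\int_{S_0}s^4\,u^*\cdot\phi=\frac15\int_\Gamma g^5\,u^*\cdot\phi\,d\omega+O\big(t^{9/5}\varepsilon^4+\varepsilon^{11/2}\big)\|\phi\|_a.$$
We have $\Phi'(q_0)\phi=-(40\alpha^4)^{-1}\int_\Gamma g^5u^*\cdot\phi\,d\omega$ and $t^9+\varepsilon^{11/2}\lesssim t^{9/5}\varepsilon^4$. The claim now follows from (4.6). □

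Up to a small error, three Newton steps thus perform one step of the nonlinear power method for $\Phi$. The known monotonicity of that method [1, 5] prevents the leading term from degenerating.

**Theorem 4.4.** *Let $\alpha,\kappa>0$.*

*(i) Assume (A1). If $\|\zeta_0\|_{L^\infty}$ is sufficiently small, then Algorithm 2 converges, and $\|q_k\|_V+\|\zeta_k\|_{L^\infty}$ has R-order at least $\sqrt[3]5$.*

*(ii) Assume (A2), and let $\varphi\in V$ satisfy $u^*\cdot\varphi<0$ at some point of $\Gamma$. There are $c,C,\tau_0>0$ with the following property. If $0<\tau<\tau_0$ and Algorithm 2 starts from*
$$p_0=p^*+\tau\varphi,\qquad \beta_0=\max(\alpha,|p_0|),\qquad u_0=p_0/\beta_0,$$
*then it converges and*
$$c\|q_{3j}\|_V^5\le\|q_{3j+3}\|_V\le C\|q_{3j}\|_V^5\qquad(j\ge0).$$
*The sequences $\|q_k\|_V$ and $\|q_k\|_V+\|\zeta_k\|_{L^\infty}$ have R-order exactly $\sqrt[3]5$.*

*Proof.* (i) Let $\|\zeta_0\|_{L^\infty}\le\delta$. Lemma 4.1 gives $|s|\lesssim\delta$ on $W_0$, and then
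$$\|q_1\|_a+|\rho_1|\lesssim\delta^2,\qquad \zeta_1\lesssim\delta^2+|s|\chi_{W_0}.$$
So the first iterate lies in $\mathcal Z(C\delta)$. By Lemma 4.2, iterate number $3j+1$ lies in $\mathcal Z(t_j)$, where $t_0=C\delta$ and $t_{j+1}=Kt_j^5$. The proof of that lemma shows that the next two errors are $O(t_j)$. This proves (i).

(ii) We first recall the monotonicity argument. Let $\|z\|_a=1$, $\Phi(z)>0$ and $G=\nabla\Phi(z)$. By homogeneity and convexity,
$$\|G\|_a\ge a(G,z)=6\Phi(z),\qquad \Phi\Big(\frac G{\|G\|_a}\Big)\ge\Phi(z)+\|G\|_a-a(G,z)\ge\Phi(z).\tag{4.7}$$

We may assume $\|\varphi\|_a=1$, and we put $\theta=\Phi(\varphi)/2>0$. The starting point has $\zeta_0\lesssim\tau$ and $\mathcal A_0=\{|p_0|>\alpha\}$. For small $\tau$ it therefore lies in $\mathcal Z(t_0)$ with $t_0=\tau^{3/5}$. By Lemma 4.2, iterate number $3j$ lies in $\mathcal Z(t_j)$, where $t_{j+1}=Kt_j^5$. Define
$$\varepsilon_j=\|q_{3j}\|_a,\qquad z_j=q_{3j}/\varepsilon_j,\qquad \delta_j=t_j^{9/5}/\varepsilon_j.$$
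Then $\delta_0=\tau^{2/25}$ and $\Phi(z_0)=2\theta$.

Suppose that $\varepsilon_j>0$, $\Phi(z_j)\ge\theta$ and $\delta_j\le\delta_0$. Lemma 4.3 and (4.7) give
$$\|\varepsilon_j^{-5}q_{3j+3}-\nabla\Phi(z_j)\|_a\le C\delta_j,\qquad 6\theta\le\|\nabla\Phi(z_j)\|_a\le C.$$
For small $\tau$, this implies
$$\theta\varepsilon_j^5\le\varepsilon_{j+1}\le C\varepsilon_j^5,\qquad \delta_{j+1}\le K^{9/5}\theta^{-1}\delta_j^5\le\delta_j/2.$$
Moreover, $z_{j+1}$ lies within distance $C\delta_j/\theta$ of $\nabla\Phi(z_j)/\|\nabla\Phi(z_j)\|_a$. Since $\Phi$ is Lipschitz on the unit ball, (4.7) yields
$$\Phi(z_{j+1})\ge\Phi(z_j)-C\delta_j/\theta.$$
The accumulated loss is at most $2C\delta_0/\theta$, which is below $\theta$ for small $\tau$. Hence $\Phi(z_{j+1})\ge\theta$, and the induction continues.

This proves the two-sided estimate. It gives $|\log\varepsilon_j|=O(5^j)$, so the R-order is at most $\sqrt[3]5$. Part (i) gives equality. □

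*Remark 4.1.* The direction $\varphi=-p^*$ is always allowed in (ii). Hence no problem satisfying (A2) and no choice of $\kappa$ admits a guaranteed local R-order above $\sqrt[3]5$. Since $\sqrt[3]5<\sqrt3$, the system of [6] has a strictly better worst-case R-order than the classical one on every such problem.

## 5. Examples

In both examples, $\Omega$ is the unit disc, $m=2$, $\Lambda=-\Delta$ and $d=0$.

The first example exhibits all three sharp orders. Let $y_d(\mathbf x)=\frac13(25-|\mathbf x|)\,\mathbf x$, and put
$$\bar p=(1-|\mathbf x|^2)\,\mathbf x,\qquad \bar u=\frac{\mathbf x}{|\mathbf x|},\qquad \bar y=\tfrac13(1-|\mathbf x|)\,\mathbf x.$$
Then $-\Delta\bar y=\bar u$ and $-\Delta\bar p=y_d-\bar y$. Pointwise we have $\bar p\cdot(\bar u-u^*)\ge0$ and $(p^*-\alpha u^*)\cdot(\bar u-u^*)\le0$. Therefore
$$\|y^*-\bar y\|^2=(p^*-\bar p,\bar u-u^*)\le\alpha(u^*,\bar u-u^*)\le\alpha|\Omega|.$$
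The states $y^*$ are bounded in $H^2$, so they converge uniformly to $\bar y$ as $\alpha\to0$. Elliptic regularity gives $p^*\to\bar p$ in $C^1(\bar\Omega)^2$.

The only zero of $\bar p$ in $\Omega$ is the origin, where its Jacobian is the identity. Its normal derivative on $\partial\Omega$ is $-2\mathbf x$. Thus (A3) holds. Since $y_d-y^*$ is Hölder continuous, $p^*\in C^2(\Omega)^2$, and Step 1 in the proof of Theorem 3.6 shows that (A2) holds for small $\alpha$. For every sufficiently small $\alpha$ we obtain the following values.

| Method | Quantity | Exact value |
|---|---|---|
| Algorithm 1 | best Q-order in the norm of [6] | $5/4$ |
| Algorithm 1 | best Q-order over all admissible norms | $(1+\sqrt5)/2$ |
| Algorithm 1 | worst-case local R-order | $\sqrt3$ |
| Algorithm 2 | worst-case local R-order | $\sqrt[3]5$ |

The second example shows that smooth data do not guarantee any Q-order above one. Let $\alpha>0$ be arbitrary. Choose $g\in C^\infty[0,1]$ which is constant near $0$, positive on $[0,\frac12)$ and negative on $(\frac12,1]$, with $g\ge g(1)=-\alpha$. Put
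$$p^*=\big(\alpha+g(|\mathbf x|),\,0\big),$$
and define $\beta^*,u^*,y^*,y_d$ by (2.1), as in [6, Section 5]. Then $s=g(|\mathbf x|)$.

If $g(r)=(\frac12-r)^\ell$ near $r=\frac12$, with $\ell$ a positive odd integer, then $\mu_\pm(t)$ are comparable to $t^{1/\ell}$ for small $t$. By Theorem 3.3, the best Q-order of Algorithm 1 over all admissible norms is
$$\tfrac12\Big(1+\sqrt{1+4/\ell}\Big).$$

If instead $g(r)=\operatorname{sign}(\frac12-r)\exp(-1/|r-\frac12|)$ near $r=\frac12$, then $u^*=(1-g_-(|\mathbf x|)/\alpha,\,0)$ is smooth, and so $y_d\in C^\infty(\bar\Omega)^2$. Strict complementarity holds almost everywhere, but $\mu_+(t)$ is comparable to $1/|\log t|$. By Theorem 3.3, Algorithm 1 has no Q-order above one in any admissible norm. Under the hypotheses of [6, Theorem 3.4], the superlinear estimate given there therefore cannot be improved to any power $\sigma>1$, even for smooth data and even after passing to another admissible norm.
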